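# Bayesian Combinatorial Bandits: Competing With Every Policy, and the Mismatched Sampling Paradox Under the True Prior

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study combinatorial semi-bandits with $d$ items when the learner knows both the reward model and the prior. We give a horizon-free, oracle-efficient policy whose Bayesian regret is at most $7d$ times that of the Bayes-optimal policy, for every prior, likelihood, action set and horizon. The order $d$ is optimal among rules that consult the model only through the posterior of the means. Thompson Sampling (TS) has no such guarantee, because the mismatched sampling paradox survives a correct prior: exact TS can have exponentially larger *Bayesian* regret than a Gaussian sampler that knows neither the prior nor the likelihood.

## 1 Introduction and Setting

There are $d$ items and a known set of actions $\mathcal A\subset\{0,1\}^d$. We identify actions with subsets of $[d]$, write $m:=\max_{A\in\mathcal A}|A|$, and assume that every item lies in some action.

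Before the first round, a parameter $\omega$ is drawn from a prior $\pi_0$ on a standard Borel space. Given $\omega$, the rewards $X_i(t)$ are independent over $i$ and $t$, and $X_i(t)$ has law $\nu_i(\omega)$ and mean $\mu^\star_i=\mu_i^\star(\omega)$. We assume that $\mathbb E|X_i(t)|<\infty$. In round $t$ the learner picks $A(t)\in\mathcal A$, earns $A(t)^\top X(t)$, and sees $X_i(t)$ for $i\in A(t)$. The prior may tie the coordinates of $\mu^\star$ together in any way, so it can encode sparsity, linear features or other structure.

Let $A^\star$ maximize $A^\top\mu^\star$, with a fixed rule for ties. Put $\Delta_A:=(A^\star-A)^\top\mu^\star$ and $\Delta(t):=\Delta_{A(t)}$. The Bayesian regret of a policy $\Pi$ and the optimal Bayesian regret are
$$R(T,\Pi):=\mathbb E\sum_{t\in[T]}\Delta(t),\qquad R^\star(T):=\inf_\Pi R(T,\Pi).$$
The expectation includes the draw of $\omega$. The infimum covers policies that know $\pi_0$, $\nu$ and $T$ and have unlimited computing power. We call $\Pi$ *$\alpha$-competitive* if $R(T,\Pi)\le\alpha R^\star(T)$.

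Zhang and Combes [26] found the *mismatched sampling paradox*. On certain Bernoulli instances, TS with the right likelihood has regret exponential in $m$, while a Gaussian sampler with the wrong likelihood has polynomial regret. A Bayesian could reply that these instances are very atypical under the prior that TS uses. Two questions remain. Can knowledge still hurt TS when the prior is correct too? And is there an efficient way to use a correct model that never loses much to any other learner? We answer yes to both.

## 2 Related Work and Contribution

For a fixed $\mu^\star$, the logarithmic regret bounds for TS in [24, 18] contain a term exponential in $m$. This term is unavoidable with the uniform prior [25], and it disappears for the boosted Gaussian sampler of [26]. Worst-case bounds for wide Gaussian samplers appear in [12].

With a correct prior and rewards in $[0,1]$, TS has Bayesian regret $O(\sqrt{mdT\ln(ed/m)})$ [21, 7], and bounds based on confidence widths carry over from optimistic algorithms [20]. This rate is nearly optimal for the worst prior, but $R^\star(T)$ is often far smaller. For classical bandits with smooth priors it has order $(\ln T)^2$ [14]; see [5] for finite-time bounds.

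TS is known to lose to policies that exploit the structure of the prior [22]. It is also slow to test a hypothesis of small prior mass [16]. Our example uses this second mechanism, but its competitor knows nothing about the prior.

The multiplicative guarantees closest to ours need independent arms and $m=1$. Gittins' policy solves the discounted problem [10]. Sellke and Valiant [23] recently proved a conjecture of Guha and Munagala [11]: TS is 2-competitive for the *number* of suboptimal plays. We know of no earlier efficient policy with a bounded ratio for regret under arbitrary priors, even when $m=1$.

Our exploration distribution is a form of inverse gap weighting [1, 9], computed by coordinate ascent as in [2]; see [19] for a semi-bandit version. Balancing conditional expected costs is an idea from inventory control [15], and spreading spending over information sources appears in [8]. The new ingredients are the choice of the exploration budget and the argument that charges it to an arbitrary competitor.

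**Our contribution:**

**(i)** We propose Value-Budgeted Sampling (VBS) and prove that it is $7d$-competitive for every prior, likelihood and horizon. It also keeps the worst-case Bayesian rate of TS.

**(ii)** We show that the paradox holds under the true prior. For an i.i.d. prior with a density, TS has Bayesian regret $\Omega((T/m)^{1/3})$ up to horizons exponential in $m$, while a Gaussian sampler has $O(m^5(\ln T)^2)$. The exponent $1/3$ is sharp in the sense of Theorem 3.

**(iii)** We show that the order $d$ cannot be improved by posterior rules. For general polynomial-time policies, a ratio $d^{1-c}$ would yield a similar ratio for the nearest codeword problem.

## 3 Algorithms

### 3.1 Notation

Let $\mathcal H(t)$ be the history before round $t$, and let $\mathbb E_t$ and $\mathbb P_t$ denote conditioning on it. Item $i$ has been observed $N_i(t)$ times, with empirical mean $\hat\mu_i(t)$ (zero if $N_i(t)=0$). Define
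$$\bar\mu(t):=\mathbb E_t\,\mu^\star,\qquad \bar\Delta_A(t):=\mathbb E_t\,\Delta_A=\mathbb E_t\Big[\max_{B\in\mathcal A}B^\top\mu^\star\Big]-A^\top\bar\mu(t).$$
The *greedy action* $G(t)$ maximizes $A^\top\bar\mu(t)$. Its posterior regret
$$v(t):=\bar\Delta_{G(t)}(t)=\min_{A\in\mathcal A}\bar\Delta_A(t)$$
is the one-round value of perfect information. We omit $t$ when the round is fixed.

### 3.2 TS and G-CTS

TS draws $\theta(t)$ from the exact posterior of $\mu^\star$ and maximizes $A^\top\theta(t)$, breaking ties as for $A^\star$. Given $\mathcal H(t)$, the pairs $(\theta(t),A(t))$ and $(\mu^\star,A^\star)$ therefore have the same law.

G-CTS [26] is TS with a flat prior and a Gaussian likelihood of variance $\sigma^2$. It first covers all items in at most $d$ rounds. It then maximizes $A^\top\theta(t)$, where $\theta_i(t)=\hat\mu_i(t)+\sigma Z_i(t)/\sqrt{N_i(t)}$ and the $Z_i(t)$ are independent standard Gaussians.

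### 3.3 VBS

In each round, VBS spends posterior regret $v$ on exploration. For weights $x=(x_A)_{A\in\mathcal A}$, write $q_i(x):=\sum_{A\ni i}x_A$. Let $e_A$ be the unit weight on $A$.

If $v=0$, VBS plays $G$. Otherwise:

1. For each item $i$, find $A^i\in\arg\min_{A\ni i}\bar\Delta_A$. Set $x:=\sum_{i\in[d]}\frac{v}{d\bar\Delta_{A^i}}e_{A^i}$.
2. While some $B\in\mathcal A$ satisfies $v\sum_{i\in B}1/q_i(x)>2d\bar\Delta_B$, update
$$x\leftarrow\frac{d}{d+1}\Big(x+\frac{v}{d\bar\Delta_B}e_B\Big).$$
3. Play each $A$ with probability $x_A$, and play $G$ with the remaining probability.

VBS has no tuning parameter and does not use $T$. From the posterior it needs only the vector $\bar\mu$ and the scalar $\mathbb E_t\max_BB^\top\mu^\star$.

## 4 Main Results

**Theorem 1.** *For every action set, prior, reward model and horizon,*
$$R(T,\mathrm{VBS})\le\frac{2\pi^2}{3}\,d\,R^\star(T)\le 7d\,R^\star(T).$$
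*If the rewards lie in $[0,1]$, then also $R(T,\mathrm{VBS})\le2\sqrt{mdT\ln(ed/m)}$. Each round uses at most $d+2+11d\ln m$ linear maximizations over $\mathcal A$.*

There is no additive term. Any problem-dependent bound for any algorithm, once averaged over the prior, therefore holds for VBS up to the factor $7d$. In particular, no mismatched sampler can beat VBS by a factor exponential in $d$. If rewards lie in $[0,1]$ and the posterior is available only through samples, polynomially many samples give the same ratio with an additive term of $1$ (Section 5.5).

To see how TS behaves, consider the following instance with $d=3m$.

- One action is $D:=\{1,\dots,m\}$. The other $2m$ items form $m$ pairs, and each choice of one item per pair is an action. These actions are the source–sink paths of a directed acyclic graph.
- Rewards are Bernoulli with means $\mu_i^\star=\frac12+\lambda_i\xi_i$, where all $\lambda_i$ and $\xi_i$ are independent. Each $\xi_i$ is uniform on $[0,1]$. The scale $\lambda_i$ equals $1/4$ with probability $1/d$, and $\varepsilon:=e^{-m}$ otherwise.

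This is an i.i.d. continuous spike-and-slab prior. The optimal action is almost surely unique.

**Theorem 2.** *There are universal constants $c,C,m_0>0$ such that on this instance, for $m\ge m_0$ and $2^{24}m\le T\le e^{m/12}$,*
$$R(T,\mathrm{TS})\ge c\,(T/m)^{1/3},\qquad R(T,\text{G-CTS})\le Cm^5(\ln T)^2,$$
*where TS uses the true prior and likelihood, and G-CTS uses $\sigma=m$.*

At $T=\lfloor e^{m/12}\rfloor$, TS has regret $e^{\Omega(m)}$, while G-CTS and VBS have regret polynomial in $m$. TS tries $D$ only as often as it believes $D$ to be optimal, even when trying $D$ is almost free. VBS takes the price of exploration into account.

The next result limits this effect. Define the gap complexity of a prior by
$$\kappa(T):=\mathbb E K,\qquad K:=\max_{A:\Delta_A>0}\min(T\Delta_A,1/\Delta_A),$$
with $K=0$ if all gaps vanish.

**Theorem 3.** *Let the rewards lie in $[0,1]$ and put $S:=33md\ln^2(3mdT)$. For every prior, a prior-free policy of CUCB type [13] has regret at most $(1+S)\kappa(T)$, and*
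$$R(T,\mathrm{TS})\le\kappa(T)+S^{2/3}\big(T\kappa(T)\big)^{1/3}.$$

The instance of Theorem 2 has $\kappa(T)\le1+2\ln T$ (Section 6.2), so the exponent $1/3$ cannot be lowered.

Finally, we consider the factor $d$. A *posterior rule* chooses its action distribution as a function of $\mathcal A$, $T$, its history and the successive posterior laws of $\mu^\star$, using the same function in every model. TS, the greedy policy and VBS are posterior rules.

**Theorem 4.** *The following hold already for $m=1$ and rewards in $[0,1]$.*

*(a) For every posterior rule $\Pi$ and every $d\ge3$, there are a model and a horizon with $R(T,\Pi)\ge\frac{d-2}{40}R^\star(T)>0$.*

*(b) There is a family of models with polynomial-time posterior computation and the following property. A polynomial-time $\alpha(d)$-competitive policy for this family, even one given the full model, yields a randomized polynomial-time $40\alpha(n+2)$-approximation to the minimum-weight solution of a linear system over $\mathbb F_2$ in $n$ unknowns.*

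The problem in (b) is equivalent to the nearest codeword problem. The best polynomial-time ratio we know of for it is $O(n/\ln n)$ [6, 4].

## 5 Regret Analysis

We prove Theorem 1. The idea is to replay a competing policy on the observations that VBS has collected. The replay stalls when the competitor needs an observation that VBS lacks. We show that VBS obtains the missing observations quickly enough for its regret to be charged to the competitor's stalled action. The replay is used only in the analysis.

### 5.1 The exploration distribution

Write $p_i:=\mathbb P_t(i\in A(t))$.

**Lemma 5.** *VBS is well defined and uses at most $d+2+11d\ln m$ linear maximizations per round. Moreover,*
$$\mathbb E_t\Delta(t)\le2v,\tag{1}$$
*and if $v>0$, then*
$$v\sum_{i\in B}\frac1{p_i}\le2d\,\bar\Delta_B\qquad\text{for all }B\in\mathcal A.\tag{2}$$

**Proof.** The case $v=0$ is immediate, so let $v>0$. After step 1 we have $\sum_Ax_A\bar\Delta_A=v$, and step 2 preserves this identity. Since $\bar\Delta_A\ge v$, it follows that $\sum_Ax_A\le1$. Step 3 is therefore valid. Its greedy part costs at most $v$, which proves (1).

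To bound the number of updates, consider
$$\Phi(x):=\sum_{i\in[d]}\ln\frac{d\,\bar\Delta_{A^i}\,q_i(x)}{v}.$$
Initially $\Phi\ge0$. At all times,
$$\sum_i\bar\Delta_{A^i}q_i(x)=\sum_Ax_A\sum_{i\in A}\bar\Delta_{A^i}\le m\sum_Ax_A\bar\Delta_A=mv,$$
so $\Phi\le d\ln m$ by concavity. In an update, the numbers $\zeta_i:=v/(d\bar\Delta_Bq_i(x))$ satisfy $\sum_{i\in B}\zeta_i>2$. Hence $\Phi$ increases by
$$\sum_{i\in B}\ln(1+\zeta_i)-d\ln(1+1/d)\ge\ln3-1>1/11 .$$
There are thus at most $11d\ln m$ updates. On exit, (2) holds because $p_i\ge q_i(x)$.

Finding $G$ takes one maximization. Finding $A^i$ takes one, after adding $2\|\bar\mu\|_1+1$ to $\bar\mu_i$. Each test in step 2 takes one, with weights $v/q_i(x)+2d\bar\mu_i$. ∎

### 5.2 Replaying a competitor

Fix a policy $\Pi$. By conditioning on its random seed, we may assume that it is deterministic.

Draw a table $(X_{i,n})_{i\in[d],n\ge1}$ whose entries are independent given $\omega$, with $X_{i,n}\sim\nu_i(\omega)$. Run VBS and $\Pi$ separately on this table: the $n$-th time a policy selects item $i$, it receives $X_{i,n}$. For each policy, the joint law of $\omega$ and its history is that of Section 1. Below, $\mathcal H(t)$ and $N(t)$ refer to VBS.

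Let $B_1,B_2,\dots$ be the actions of $\Pi$, and put $L_i(s):=\sum_{u\le s}\mathbf 1\{i\in B_u\}$. Starting from $s(1):=1$, define a pointer $s(t)$ and a set $U(t)$ of missing items by
$$U(t):=\{i\in B_{s(t)}:N_i(t)<L_i(s(t))\},\qquad s(t+1):=s(t)+\mathbf 1\{U(t)\subset A(t)\}.$$

**Lemma 6.** *For every $t$:*

1. *$s(t)\le t$, and $N_i(t)\ge L_i(s(t)-1)$ for all $i$.*
2. *$s(t)$, the actions $B_1,\dots,B_{s(t)}$ and $U(t)$ are functions of $\mathcal H(t)$.*
3. *If $s(t+1)=s(t)$, then $U(t+1)=U(t)\setminus A(t)\neq\emptyset$.*

**Proof.** Claims 1 and 2 hold for $t=1$. Assume they hold at $t$. By claim 1, each $i\in U(t)$ has $N_i(t)=L_i(s(t))-1$, so it lacks exactly one observation. This gives claim 3.

If the pointer stays, claims 1 and 2 persist. If it advances, then $N_i(t+1)\ge L_i(s(t))$ for all $i$. VBS has then seen every entry that $\Pi$ reads in its first $s(t)$ rounds, and these entries determine $B_{s(t)+1}$. ∎

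### 5.3 Charging the regret

Define the charge of round $t$ by
$$\chi(t):=\begin{cases}1&\text{if }U(t)=\emptyset,\\[2pt] |U(t)\cap A(t)|\,/\,|U(t)|^2&\text{otherwise.}\end{cases}$$

**Lemma 7.** *We have $v(t)\le2d\,\mathbb E_t\big[\chi(t)\Delta_{B_{s(t)}}\big]$. On every sample path and for every $s$, we have $\sum_{t:s(t)=s}\chi(t)\le\pi^2/6$.*

**Proof.** Write $B=B_{s(t)}$ and $U=U(t)$. By Lemma 6, both are determined by $\mathcal H(t)$. Given $\mathcal H(t)$, the action $A(t)$ is independent of $\omega$. Therefore
$$\mathbb E_t[\chi(t)\Delta_B]=\mathbb E_t[\chi(t)]\,\bar\Delta_B.$$
If $v=0$ or $U=\emptyset$, the first claim follows from $0\le v\le\bar\Delta_B$. Otherwise, Cauchy–Schwarz and (2) give
$$\mathbb E_t\chi(t)=\frac{\sum_{i\in U}p_i}{|U|^2}\ge\Big(\sum_{i\in U}\frac1{p_i}\Big)^{-1}\ge\frac{v}{2d\bar\Delta_B}.$$

For the second claim, consider the rounds with $s(t)=s$. If $U$ is empty in the first of them, there is only one such round and its charge is $1$. Otherwise $U$ is nonempty in all of them and only shrinks. A round that lowers its size from $k$ to $k'\ge0$ has charge
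$$\frac{k-k'}{k^2}\le\sum_{j=k'+1}^k\frac1{j^2}.$$
These ranges of $j$ are disjoint, so the total is at most $\pi^2/6$. ∎

### 5.4 Putting everything together

**The competitive bound.** Gaps are nonnegative and $s(t)\le T$ for $t\le T$. By (1) and Lemma 7,
$$R(T,\mathrm{VBS})\le4d\,\mathbb E\sum_{t\in[T]}\chi(t)\Delta_{B_{s(t)}}\le4d\cdot\frac{\pi^2}{6}\,\mathbb E\sum_{s\in[T]}\Delta_{B_s}=\frac{2\pi^2}{3}d\,R(T,\Pi).$$
Taking the infimum over $\Pi$ proves the first bound.

**The worst-case bound.** We use the information ratio [21] with coordinate-wise entropies, as in [7]. Fix a round with $v>0$. Put $y_i:=\mathbb P_t(i\in A^\star)$ and $a_i:=\mathbb E_t[\mu_i^\star\mid i\in A^\star]-\bar\mu_i$, with $a_i=0$ if $y_i=0$. Then
$$\rho:=\sum_B\mathbb P_t(A^\star=B)\bar\Delta_B=\sum_iy_ia_i\ge v.$$
Averaging (2) over the posterior law of $A^\star$ gives $\sum_iy_i/p_i\le2d\rho/v$. By Cauchy–Schwarz, $\rho^2\le(2d\rho/v)\sum_ip_iy_ia_i^2$. Hence
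$$v^2\le v\rho\le2d\sum_ip_iy_ia_i^2 .$$

Given $\mathcal H(t)$, the mutual information between the bit $A_i^\star$ and the action and feedback of round $t$ is at least $p_i$ times that between $A_i^\star$ and $X_i(t)$. For rewards in $[0,1]$, the latter is at least $2y_ia_i^2$ by Pinsker's inequality. The chain rule gives
$$\sum_{t\in[T]}\mathbb E\,v(t)^2\le d\sum_i\mathrm{Ent}(A_i^\star)\le dm\ln(ed/m).$$
The last step holds because a Bernoulli($y$) variable has entropy at most $y\ln(e/y)$, which is concave and increasing on $[0,1]$, and $\mathbb E|A^\star|\le m$. Combining this with (1) and Cauchy–Schwarz completes the proof of Theorem 1. ∎

### 5.5 Extensions

**Posterior samples.** Suppose the rewards lie in $[0,1]$. In round $t$, run VBS on the empirical law of $n_t$ independent posterior samples. Adding these samples to the history leaves the posterior unchanged.

Let $E(t)$ be the largest error in the estimates of the $\bar\Delta_A$. Bounding the standard deviation of each estimated mean gives $\mathbb E E(t)\le(m+d)/(2\sqrt{n_t})\le d/\sqrt{n_t}$. Apply Lemmas 5 and 7 to the estimated gaps. Since $\chi(t)\le1$,
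$$\mathbb E_t\Delta(t)\le4d\,\mathbb E_t[\chi(t)\Delta_{B_{s(t)}}]+(4d+1)E(t).$$
With $n_t=100d^4t^4$, the regret is at most $7dR^\star(T)+1$.

**Other objectives.** The competitive bound uses only that each $\Delta_A$ is a nonnegative integrable function of $\omega$. It therefore holds for nonlinear rewards and arbitrary item observations, although the steps of VBS are then no longer linear maximizations. Since $s(t)\le t$, it also holds under any nonincreasing discount sequence.

## 6 Analysis of the Paradox

### 6.1 Squared gaps and the proof of Theorem 3

Let $\ell\ge1$. Call $u\in[0,1]^d$ *plausible* at time $t$ if $|u_i-\hat\mu_i(t)|\le\sqrt{\ell/\max(1,N_i(t))}$ for all $i$. By Hoeffding's inequality and a union bound, conditionally on $\omega$, the vector $\mu^\star$ is implausible at a given $t\le T$ with probability at most
$$\eta:=2dTe^{-2\ell}.$$
Under TS, the same unconditional bound holds for $\theta(t)$.

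Put $w_t(A):=\sum_{i\in A}\sqrt{\ell/\max(1,N_i(t))}$. For any policy, Cauchy–Schwarz gives
$$\sum_{t\in[T]}w_t(A(t))^2\le md\ell(2+\ln T).\tag{3}$$
Every gap satisfies $\Delta_A\le K/T$ or $K\Delta_A\ge1$. Consequently,
$$\Delta_A\le K/T+K\Delta_A^2\qquad\text{and}\qquad\Delta_A\le K/T+K^{1/3}\Delta_A^{4/3}.\tag{4}$$

Now take $\ell=\ln(3mdT)$, so that $2+\ln T\le2\ell$ and $2m^2\eta T\le1$.

The policy maximizing $A^\top\hat\mu(t)+w_t(A)$ has $\Delta(t)\le2w_t(A(t))$ whenever $\mu^\star$ is plausible. By (3), it satisfies $\mathbb E[\sum_t\Delta(t)^2\mid\omega]\le S$. The first inequality in (4) then bounds its regret by $(1+S)\kappa(T)$.

Under TS, if both $\mu^\star$ and $\theta(t)$ are plausible, then
$$\Delta(t)\le(A^\star-A(t))^\top(\mu^\star-\theta(t))\le2w_t(A^\star)+2w_t(A(t)).$$
The two widths have the same law, so $\mathbb E\Delta(t)^2\le16\,\mathbb E\,w_t(A(t))^2+2m^2\eta$. By (3), $\sum_t\mathbb E\Delta(t)^2\le S$. The second inequality in (4) and Hölder's inequality finish the proof of Theorem 3. ∎

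For the rest of this section we work on the instance of Theorem 2, with $\ell=m$ and $m$ large. Then $2m^2\eta T\le1$ and $m\varepsilon\le1/T$.

### 6.2 Gap complexity of the instance

We use the isolation argument of [17]. Suppose $K>y\ge1$. Then some action has $m\varepsilon<\Delta_A<1/y$. All actions have size $m$, so some $i\in A^\star\setminus A$ has $\lambda_i=1/4$. For this item,
$$\max_{B\ni i}B^\top\mu^\star-\max_{B\not\ni i}B^\top\mu^\star\in[0,1/y].$$
The left side equals $\mu_i^\star$ plus a function of the other coordinates. For a given $i$, the probability that $\lambda_i=1/4$ and this inclusion holds is therefore at most $4/(dy)$.

Hence $\mathbb P(K>y)\le4/y$. Since $K\le\sqrt T$, integration gives $\kappa(T)\le1+2\ln T$.

### 6.3 Regret of G-CTS

We adapt the saturation argument of [3]. Fix $\mu^\star$ and a history, after initialization, for which $\mu^\star$ is plausible. In this subsection $\mathbb E_t$ also conditions on $\mu^\star$.

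Put $W(A):=3m\,w_t(A)$ and $\mathfrak Z:=\{\|Z(t)\|_\infty\le2\sqrt m\}$. The event $\mathfrak Z$ fails with probability at most $\eta$. On $\mathfrak Z$, every action satisfies $|A^\top(\theta(t)-\mu^\star)|\le W(A)$.

The Gaussian variable ${A^\star}^\top\theta(t)$ has mean at least ${A^\star}^\top\mu^\star-w_t(A^\star)$. Its standard deviation is $m(\sum_{i\in A^\star}1/N_i)^{1/2}\ge w_t(A^\star)$. So with probability at least $0.158-\eta\ge1/7$, both $\mathfrak Z$ and ${A^\star}^\top\theta(t)\ge{A^\star}^\top\mu^\star$ occur. In that case $\Delta(t)\le W(A(t))$.

Let $\bar A$ minimize $W$ over the set $\{A:\Delta_A\le W(A)\}$, which contains $A^\star$. We have just shown that $A(t)$ lies in this set with probability at least $1/7$. Thus $W(\bar A)^2\le7\,\mathbb E_tW(A(t))^2$. On $\mathfrak Z$, since $A(t)$ maximizes $A^\top\theta(t)$,
$$\Delta(t)=\Delta_{\bar A}+(\bar A-A(t))^\top\mu^\star\le2W(\bar A)+W(A(t)).$$
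It follows that $\mathbb E_t\Delta(t)^2\le58\,\mathbb E_tW(A(t))^2+m^2\eta$.

Sum over $t$ using (3), and add the initialization rounds and the implausible histories. This gives $\mathbb E[\sum_t\Delta(t)^2\mid\mu^\star]=O(m^5\ln T)$, uniformly in $\mu^\star$. By (4) and Section 6.2, $R(T,\text{G-CTS})=O(m^5(\ln T)^2)$.

### 6.4 Regret of TS

Put $\delta:=(m/T)^{1/3}$, so that $e^{-m/36}\le\delta\le1/256$ and $m/\delta^2=T\delta$. Let $M$ count the plays of $D$ up to time $T$. Let $\mathfrak S$ be the event that all scales equal $\varepsilon$. It has probability $(1-1/d)^d\ge1/4$.

**Step 1: the action $D$ is rarely played on $\mathfrak S$.** Let $F$ be the set of vectors $u$ for which $D$ is optimal and $u_i\le\frac12+3\delta$ for all $i\in D$. If $\mu^\star\in F$, one of two things happens.

- Some $i\in D$ has $\lambda_i=1/4$ and $\xi_i\le12\delta$. This has probability at most $(m/d)\,12\delta=4\delta$.
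- All scales in $D$ equal $\varepsilon$, and $\sum_{i\in D}\xi_i\ge\sum_{\text{pairs }\{j,k\}}\max(\xi_j,\xi_k)$. The two sums have means $m/2$ and $2m/3$. By Hoeffding's inequality, this has probability at most $e^{-m/36}\le\delta$.

The marginal law of $\theta(t)$ is the prior, so $\mathbb P(\theta(t)\in F)\le5\delta$.

Suppose that $\mathfrak S$ holds, that $D$ has been played at least $m/\delta^2$ times, and that $\mu^\star$ and $\theta(t)$ are plausible. Then $\theta_i(t)\le\frac12+\varepsilon+2\delta\le\frac12+3\delta$ on $D$, so playing $D$ forces $\theta(t)\in F$. Therefore
$$\mathbb E[M\mathbf 1_{\mathfrak S}]\le m/\delta^2+1+T(5\delta+2\eta)\le8T\delta.$$
This gives $\mathbb E[M\mid\mathfrak S]\le32T\delta$ and $\mathbb P(M>T/2\mid\mathfrak S)\le1/4$.

**Step 2: a small improvement in $D$ goes unnoticed.** Put $h_0:=1/(100\sqrt{T\delta})$. For large $m$ we have $m\varepsilon\le h_0/2$. Fix $i\in D$ and $h\in[h_0,2h_0]$. Let $\mathbb P_{i,h}$ be the law of the run when $\mu^\star$ is drawn given $\mathfrak S$ and $\mu^\star_i$ is then replaced by $\frac12+h$.

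Only plays of $D$ observe item $i$. By the chain rule and the bound $\mathrm{kl}(a,b)\le(a-b)^2/(b(1-b))$, the laws of the runs satisfy
$$\mathrm{KL}\big(\mathbb P(\cdot\mid\mathfrak S)\,\|\,\mathbb P_{i,h}\big)\le32T\delta\cdot\tfrac{16}{3}(2h_0)^2<0.07 .$$
Pinsker's inequality and Step 1 give $\mathbb P_{i,h}(M\le T/2)\ge1/2$. Under $\mathbb P_{i,h}$, every action other than $D$ has gap at least $h-m\varepsilon\ge h_0/2$. The expected regret under this law is thus at least $Th_0/8$.

**Step 3: averaging over the prior.** Consider the event that exactly one item has scale $1/4$, that this item lies in $D$, and that its mean lies in $\frac12+[h_0,2h_0]$. Given this event, the law of the run is a mixture of the $\mathbb P_{i,h}$. The event has probability
$$\frac md\Big(1-\frac1d\Big)^{d-1}4h_0\ge\frac{h_0}3.$$
Hence
$$R(T,\mathrm{TS})\ge\frac{Th_0^2}{24}=\frac{(T/m)^{1/3}}{240000}.$$
This completes the proof of Theorem 2. ∎

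## 7 Conclusion

A correct prior and a correct likelihood do not protect TS from the mismatched sampling paradox. A learner who instead spends the value of perfect information on exploration stays within a factor $7d$ of every policy, at every horizon.

This guarantee is an average over the prior. We make no claim that VBS has polynomial regret on instances that are atypical under its prior. It remains open whether a ratio depending only on $m$ can be achieved efficiently for product priors.

## Appendix: Proof of Theorem 4

Both parts use the same construction. Let $d=n+2$, let the actions be the singletons, and set $\gamma:=1/(200n)$ and $T:=200n^2$. A uniform bit $z$ is hidden in $\omega$. Two *main* items have Bernoulli rewards with means $\frac12+(-1)^z\gamma$ and $\frac12-(-1)^z\gamma$. The other $n$ items are *probes*. Their rewards lie in $[0,1/4]$, so their gaps lie in $[1/4,1]$.

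In the *null experiment*, we run the same policy but feed it fair coins from the main items. In both models below, the final history of this experiment either determines $z$ through the probes, an event we call $\mathfrak D$, or leaves $z$ uniform.

**Lemma 8.** *Suppose $R(T,\Pi)\le r<n/10$. Then in the null experiment, with probability at least $3/5$, the event $\mathfrak D$ occurs and at most $40r$ probes are played.*

**Proof.** Let $\Lambda$ be $1/4$ times the number of probe plays, plus $2\gamma$ times the number of plays of the main item that is worse under $z$. In the real experiment $\mathbb E\Lambda\le r$, so $\mathbb P(\Lambda>10r)\le1/10$.

Since $\mathrm{kl}(\frac12,\frac12\pm\gamma)\le4\gamma^2$, the two experiments are within total variation $\sqrt{2T\gamma^2}=1/10$. Hence $\mathbb P_{\rm null}(\Lambda>10r)\le1/5$.

For any action sequence, the values of $\Lambda$ for $z=0$ and $z=1$ sum to at least $2\gamma T=2n$. Outside $\mathfrak D$, we therefore have $\Lambda\ge n>10r$ with conditional probability at least $1/2$. Thus
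$$\tfrac12\mathbb P_{\rm null}(\mathfrak D^c)+\mathbb P_{\rm null}(\mathfrak D,\Lambda>10r)\le\tfrac15 .$$
So $\mathbb P_{\rm null}(\mathfrak D,\Lambda\le10r)\ge3/5$, and $\Lambda\le10r$ allows at most $40r$ probe plays. ∎

**Proof of (a).** In model $j\in[n]$, probe $j$ returns $\frac18\pm\frac{1+z}{16}$ with a fair sign, and every other probe returns $\frac18$. One play of probe $j$ reveals $z$, so $0<R^\star(T)\le1/2$.

Until probe $j$ is played, the inputs of a posterior rule do not depend on $j$. Up to that time, the null experiment of model $j$ can be coupled with a single reference run, in which all probes return $\frac18$ and leave the posterior unchanged.

Let $r$ be the largest regret of the rule over the $n$ models. If $r<n/10$, Lemma 8 shows that each $j$ is among the first $\lfloor40r\rfloor$ probes of the reference run with probability at least $3/5$. Summing over $j$ gives $40r\ge3n/5$. In either case $r\ge3n/200$, so in some model the ratio is at least $3n/100\ge n/40$. ∎

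**Proof of (b).** Let $Hx=b$ be a solvable system over $\mathbb F_2$, with columns $h_1,\dots,h_n\in\mathbb F_2^k$, with $b\ne0$, and with minimum solution weight $w$. Draw $\omega$ uniformly from $\mathbb F_2^k$. Set $z:=\langle b,\omega\rangle$, and let probe $j$ return $\langle h_j,\omega\rangle/4$.

The probes played determine $z$ if their columns span $b$, and leave it uniform otherwise. The posterior is the uniform law on an affine subspace, reweighted by a function of $z$. It can therefore be sampled, and the quantities used by VBS computed, by Gaussian elimination. Probing the support of an optimal solution shows that $R^\star(T)\le w$.

Given an $\alpha$-competitive policy, simulate its null experiment and solve $Hx=b$ on the probed columns, if possible. If $\alpha w<n/10$, Lemma 8 with $r=\alpha w$ shows that this yields a solution of weight at most $40\alpha w$ with probability at least $3/5$. Otherwise every solution has weight at most $n\le10\alpha w$. Returning the lighter of the solution found and an arbitrary solution proves the claim. ∎
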